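# A MEDIAN OF FOURIER INVERSION ESTIMATORS FOR A DENSITY AND ITS DERIVATIVES UNDER STRONG MIXING

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and summary

Blum and Susarla (1977) estimated $g=f^{(\nu)}$ at a point $x$ from $n$ independent real observations with density $f$. They required only that $g$ be Lipschitz of order $\alpha$ from the left at $x$, and obtained the mean square error $O(n^{-(2\alpha-\delta)/(2\alpha+2\nu+1)})$ for a prescribed $\delta>0$. It is standard that a one-sided kernel removes $\delta$, and the resulting exponent is the optimal one of Stone (1980). We determine how far the independence can be removed as well, and what the best rate is beyond that point.

Let $X_1,X_2,\dots$ be a strictly stationary sequence in $R^d$ with marginal density $f$. Let $g=D^\nu f$ for a multi-index $\nu$, and put $Q_h=x-[0,h]^d$. Fix $\alpha>0$, $L\ge1$, $0\le\eta\le1$ and a sequence $1\ge a_1\ge a_2\ge\dots\ge0$. Denote by $\mathcal P$ the class of processes satisfying the following conditions.

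(A1) $f\le L$ on $Q_1$, $|g(x)|\le L$, and $|g(y)-g(x)|\le L|y-x|^\alpha$ for $y\in Q_1$.

(A2) $|P(A\cap B)-P(A)P(B)|\le a_k$ for $A\in\sigma(X_j:j\le i)$ and $B\in\sigma(X_j:j\ge i+k)$.

(A3) $P(X_i\in Q_h,\ X_j\in Q_h)\le L^2h^{d(1+\eta)}$ for $i\ne j$ and $0<h\le1$.

For $\eta=0$, (A3) follows from (A1). For $\eta=1$, it holds if the bivariate densities are bounded by $L^2$. The setting of Blum and Susarla is, after a change of scale, $d=1$ and $a_k\equiv0$. Write

$$s=\frac{\alpha+|\nu|}{d},\qquad \rho=\frac{2\alpha}{2\alpha+2|\nu|+d},$$

so that $n^{-\rho}$ is the rate for independent observations. Let $q_n$ be the largest $k$ with $a_k\ge k/n$, or $0$ if there is none, and define

$$V_n(v)=v+\sum_{k=1}^{q_n}\min(v^{1+\eta},a_k),\qquad v_n=\max\{v\in(0,1]:nv^{2s+2}\le V_n(v)\},\qquad r_n=v_n^{2\alpha/d}. \tag{1.1}$$

Our main result (Theorems 3.1 and 3.2) is that the minimax mean square error $\mathcal R_n$ over $\mathcal P$ satisfies

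$$C^{-1}(r_n+a_{2n})\le\mathcal R_n\le C(r_n+a_{\lceil n/9\rceil}),\qquad n\ge9, \tag{1.2}$$

for every sequence $(a_k)$ and every $\eta$. Thus $\mathcal R_n\asymp r_n+a_n$ whenever $a_k=O(a_{2k})$ or $a_k=O(1/k)$. The upper bound is attained by one estimator, which uses $\alpha$ and $L$ but neither $(a_k)$ nor $\eta$.

The closest earlier results concern kernel estimators; see Robinson (1983), Bosq (1998, Chapter 2) and Bosq, Merlevède and Peligrad (1999). With bounded bivariate densities and $a_k\asymp k^{-\gamma}$, they recover the behaviour of the independent case when $\gamma>2$. For $\eta=1$ and such $a_k$, we show that

$$\mathcal R_n=O(n^{-\rho})\quad\text{if and only if}\quad\gamma\ge\min(2,2s),$$

whereas a linear estimator can attain this rate if and only if $\gamma\ge2$. For a density on the line with $\alpha<1$, the condition is therefore $\gamma\ge2\alpha$. If $\alpha\le1/2$, the mixing coefficients need not even be summable. We know of no earlier minimax lower bounds for this pointwise problem that depend on the mixing coefficients. Section 3e treats unknown $\alpha$ when $L$, $\eta$ and $(a_k)$ are given.

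Several tools are borrowed. Medians of block means go back to Nemirovsky and Yudin (1983), and Lerasle and Oliveira (2011) applied them to mixing data. Our comparison of bandwidths is a form of the method of Lepski (1990). It is run in the reverse direction, as Liu and Gao (2017) did for contaminated samples. Rare long runs were used by Doukhan, Massart and Rio (1994) to show that a mixing condition for the central limit theorem is sharp.

On $R^d$, $|\cdot|$ is the maximum norm, while $|\nu|=\sum\nu_i$. Derivatives may be understood weakly in the interior of $Q_1$. The letter $C$ denotes positive constants depending only on $d,\nu,\alpha,L$ and on auxiliary functions fixed below.

## 2. Definition of $\hat g$

Let $w$ be an infinitely differentiable probability density with compact support in $(0,1)^d$, and let $\phi$ be its characteristic function. For a block $B$ of indices, let $\psi_B$ be the sample characteristic function of $(X_j)_{j\in B}$, and put

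$$\hat g_B(h)=\frac1{(2\pi)^d}\int e^{-it\cdot x}(-it)^\nu\phi(ht)\psi_B(t)\,dt=\frac1{|B|h^{d+|\nu|}}\sum_{j\in B}(D^\nu w)\Big(\frac{x-X_j}{h}\Big). \tag{2.1}$$

For $d=1$ this is the estimator of Blum and Susarla without its frequency cut-off.

Let $N=\lfloor n/9\rfloor$, and cut $\{1,\dots,9N\}$ into nine consecutive blocks of length $N$. Let $T(h)$ be the median of (2.1) over the five odd-numbered blocks. Put $h_j=2^{-j}$ for $0\le j\le J=\lceil\log_2n\rceil$, and

$$I_j=[T(h_j)-2Lh_j^\alpha,\ T(h_j)+2Lh_j^\alpha].$$

Writing $\Pi_I(z)$ for the point of the interval $I$ nearest to $z$, define

$$\hat g(x)=\Pi_{[-L,L]}\,\Pi_{I_0}\Pi_{I_1}\cdots\Pi_{I_J}(0). \tag{2.2}$$

We record some facts for later use. For every closed interval $I$ and real $z,\theta$,

$$|\Pi_I(z)-\theta|\le\max\{|z-\theta|,\operatorname{dist}(\theta,I)\}. \tag{2.3}$$

The function $V_n$ is continuous and increasing, $V_n(v)/v^2$ is nonincreasing, and $V_n(1)\le2n$. Hence

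$$nv_n^{2s+2}\le V_n(v_n)\le2nv_n^{2s+2},\qquad v_n\ge n^{-1/(2s+1)}. \tag{2.4}$$

The function $\sigma_n(h)=h^{-d-|\nu|}(V_n(h^d)/n)^{1/2}$ is nonincreasing, so (2.4) gives

$$\sigma_n(h)\le(2r_n)^{1/2}\quad\text{for }v_n^{1/d}\le h\le1. \tag{2.5}$$

## 3a. Bias and mean absolute deviation

Integration by parts shows that $g_h=E[\hat g_B(h)]$ equals $\int w(t)g(x-ht)\,dt$. By (A1),

$$|g_h-g(x)|\le Lh^\alpha,\qquad 0<h\le1. \tag{3.1}$$

All lags contribute to the variance of $\hat g_B(h)$. The next lemma shows that only the first $q_n$ are needed to bound its mean absolute deviation. The proof uses blocking and a conditional expectation bound of the kind found in McLeish (1975).

LEMMA 3.1. *Assume* (A1)–(A3). *If $B$ consists of at most $n$ consecutive indices and $0<h\le1$, then*

$$E|\hat g_B(h)-g_h|\le C_1\,\frac n{|B|}\,\sigma_n(h),$$

*where $C_1$ depends only on $w,\nu$ and $L$.*

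PROOF. Suppose $U$ and $W$ are measurable with respect to the two $\sigma$-fields in (A2), in either order. The inequality of Ibragimov (1962) states that $|\operatorname{cov}(U,W)|\le4a_k\|U\|_\infty\|W\|_\infty$. If $|W|\le1$, truncating $U$ at height $t$ gives the bound $4a_kt+2E[U^2]/t$. Minimizing over $t$,

$$|\operatorname{cov}(U,W)|\le6a_k^{1/2}\|U\|_2. \tag{3.2}$$

Let $v=h^d$, and let $Z_j$ be $(D^\nu w)((x-X_j)/h)/\|D^\nu w\|_\infty$ minus its mean. The three assumptions give

$$E[Z_j^2]\le Lv,\qquad |E[Z_jZ_{j+k}]|\le\min(2L^2v^{1+\eta},4a_k).$$

Therefore

$$E[(Z_1+\dots+Z_m)^2]\le8L^2m\Big(v+\sum_{1\le k<m}\min(v^{1+\eta},a_k)\Big). \tag{3.3}$$

It suffices to bound $E|\sum_BZ_j|$ by an absolute multiple of $L(nV_n(v))^{1/2}$. Put $q=q_n+1$, so that $a_q<q/n$. If $|B|\le q$, the bound follows from (3.3).

Otherwise cut $B$ into $M\le2n/q$ consecutive pieces of length $q$, the last possibly shorter. Their sums $U_1,\dots,U_M$ satisfy $E[U_l^2]\le8L^2qV_n(v)$. Let $W_l$ be the conditional expectation of $U_l$ given the observations in the first $l-2$ pieces, with $W_1=W_2=0$. The variables $U_l-W_l$ with $l$ of a given parity are martingale differences. Hence

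$$E\Big|\sum_l(U_l-W_l)\Big|\le2(8L^2MqV_n(v))^{1/2}\le8L(nV_n(v))^{1/2}.$$

Also $E|W_l|=\operatorname{cov}(U_l,\operatorname{sign}W_l)$, so (3.2) gives

$$\sum_lE|W_l|\le\frac{2n}q\cdot6\Big(\frac qn\Big)^{1/2}(8L^2qV_n(v))^{1/2}\le34L(nV_n(v))^{1/2}.$$

Adding the two bounds proves the lemma.

## 3b. Mean square error of $\hat g(x)$

Taking a median turns the first moment bound into a second moment bound.

THEOREM 3.1. *Under* (A1)–(A3), *the estimator* (2.2) *satisfies, for $n\ge9$,*

$$E[(\hat g(x)-g(x))^2]\le C(r_n+a_{\lceil n/9\rceil}).$$

PROOF. Write $\theta=g(x)$. Let $j_*$ be the largest $j\le J$ with $h_j\ge v_n^{1/d}$, and put $\lambda=h_{j_*}^\alpha$. Since $v_n\ge1/n$, we have $r_n^{1/2}\le\lambda\le2^\alpha r_n^{1/2}$. Let

$$\Delta=\max_{j\le j_*}\operatorname{dist}(\theta,I_j).$$

Just after the projection onto $I_{j_*}$ in (2.2), the distance from $\theta$ is at most $4L\lambda+\Delta$. By (2.3), the later projections preserve this bound. The final error is also at most $2L$, so

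$$|\hat g(x)-\theta|\le4L\lambda+\min(\Delta,2L). \tag{3.4}$$

Fix $y>0$. For each of the five blocks $B$, let $A_B$ be the event that $|\hat g_B(h_j)-g_{h_j}|>y+h_j^\alpha$ for some $j\le j_*$. We have $n/N\le17$ and $y+h_j^\alpha\ge y^{3/4}h_j^{\alpha/4}$. Markov's inequality, Lemma 3.1 and (2.5) give

$$P(A_B)\le C\lambda y^{-3/4}\sum_{j\le j_*}h_j^{-\alpha/4}\le C(\lambda/y)^{3/4}.$$

If $\Delta>y$, then $|T(h_j)-\theta|>2Lh_j^\alpha+y$ for some $j\le j_*$. By (3.1), at least three of the events $A_B$ then occur. Applying (A2) twice to each of the ten triples of blocks,

$$P(\Delta>y)\le C(\lambda/y)^{9/4}+20a_{N+1}.$$

Consequently

$$E[\min(\Delta,2L)^2]\le\lambda^2+C\int_\lambda^\infty y(\lambda/y)^{9/4}\,dy+80L^2a_{N+1}\le C(\lambda^2+a_{N+1}).$$

Since $N+1\ge\lceil n/9\rceil$, the theorem follows from (3.4).

## 3c. Lower bounds

Choose a smooth probability density $u$, supported in $[-1,1]^d$, such that $D^\nu u$ equals a constant $\kappa>0$ near $0$. A normalized product of $2+t^\nu$ with a cut-off function will do. Choose also a smooth density $f_0\le1/4$ which on $x+[-1,1]^d$ equals a positive constant not exceeding $\kappa/2$. For $v=h^d\in(0,1]$ put

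$$u_h(y)=v^{-1}u((y-x)/h),\qquad F_z=(1-z)f_0+zu_h.$$

Note that $|D^\nu u(t)-\kappa|\le C|t|^\alpha$ for all $t$, and that $v^{s+1}=h^{\alpha+|\nu|+d}$. It follows that there is $c_0\in(0,1)$, independent of $h$, with two properties. First, $F_z$ is a density for $-c_0v\le z\le1$. Second, for $|z|\le c_0v^{s+1}$ it is bounded by $1$ and satisfies (A1) with $L=1$. Moreover,

$$D^\nu F_z(x)=D^\nu f_0(x)+z\Gamma,\qquad \Gamma v^{s+1}\ge\tfrac12\kappa h^\alpha,\qquad \int\frac{(u_h-f_0)^2}{f_0}\le\frac Cv, \tag{3.5}$$

where $\Gamma$ does not depend on $z$.

We introduce dependence through the busy periods of an infinite-server queue. Call a set of $m$ consecutive integers a run of length $m$. Given $\pi_1,\dots,\pi_M\ge0$, attach to the runs $R$ of each length $m\le M$ independent Poisson variables $Y_R$ with mean $\pi_m/m$. Put $S_i=1$ if $Y_R>0$ for some $R\ni i$, and $S_i=0$ otherwise. Thus $P(S_i=0)=\exp(-\sum\pi_m)$. Given all the $Y_R$, let the $X_i$ be independent with densities $G_{S_i}$, where $G_0$ and $G_1$ are prescribed.

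This process is stationary, and its mixing coefficient at lag $k$ is at most

$$3\sum_{m>k}\pi_m. \tag{3.6}$$

To see this, consider the event that $Y_R=0$ for every run containing both $i$ and $i+k$. Its complement has probability at most $\varepsilon=\sum_{m>k}\pi_m$. Given the event, $(X_j)_{j\le i}$ and $(X_j)_{j\ge i+k}$ are independent. The conditioning changes their joint law, and each of their two marginal laws, by at most $\varepsilon$ in total variation. This proves (3.6).

LEMMA 3.2. *Let $b_1\ge\dots\ge b_M\ge b_{M+1}=0$ and $0<p\le1$ satisfy*

$$b_m\le a_m,\qquad p^2b_1\le v^{1+\eta},\qquad pb_1\le2v.$$

*For $0\le t_m\le1$ and $c>0$, take*

$$\pi_m=c(b_m-b_{m+1})(1+t_m),\qquad \mu=p(1-e^{-cb_1}),\qquad G_0=F_{-\mu},\qquad G_1=F_{p-\mu}.$$

*If $c$ is below a positive constant depending only on $u$ and $c_0$, the process satisfies* (A2) *and* (A3). *Its marginal density is $F_z$, where*

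$$\tfrac12z'\le z\le z',\qquad z'=cp\sum_m(b_m-b_{m+1})t_m.$$

PROOF. Since $\mu\le2cv$ and $\mu\le p$, both $G_0$ and $G_1$ are densities for small $c$. The bound (3.6) is at most $6ca_k$, which gives (A2).

For (A3), use $G_S\le\frac12+pSu_h$ and $P(S_i=1)\le2cb_1$. If $A$ has volume $y\le1$ and $i\ne j$, the Cauchy–Schwarz inequality gives

$$\begin{aligned}P(X_i\in A,X_j\in A)&\le E\Big[\Big(\int_AG_{S_i}\Big)^2\Big]\le\tfrac12y^2+4cp^2b_1\min(1,\|u\|_\infty y/v)^2\\&\le\tfrac12y^2+4c(\|u\|_\infty y)^{1+\eta}.\end{aligned}$$

This is at most $y^{1+\eta}$ for small $c$.

Finally, $z=pP(S_i=1)-\mu=pe^{-cb_1}(1-e^{-z'/p})$, and $z'/p\le c$. The bounds on $z$ follow for $c\le1/4$.

The parameter $N$ in the next lemma is arbitrary; values smaller than $n$ are needed in Section 3e. The last step of the proof is the argument of Brown and Low (1996).

LEMMA 3.3. *There is $c_1>0$, independent of $(a_k)$ and $\eta$, with the following property. For $1\le N\le n$ and $0<c\le c_1$ there are $P_0,P_1\in\mathcal P$, the first with marginal density $f_0$, under which the root mean square errors $e_0,e_1$ of any estimator based on $X_1,\dots,X_n$ satisfy*

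$$e_1+\exp(cn/N)\,e_0\ge\tfrac16c\kappa\,r_N^{1/2}.$$

PROOF. Put $v=v_N$, $q=q_N$ and $W=V_N(v)-v$. We construct $P_0$ and $P_1$ so that $P_1$ has marginal density $F_z$, and the likelihood ratio $\Lambda$ of the sample exists, with

$$\tfrac13cv^{s+1}\le z\le2cv^{s+1},\qquad E_0[\Lambda^2]\le\exp(2cn/N). \tag{3.7}$$

For small $c$, the first of these ensures (A1).

Suppose $W\le v$. Then $Nv^{2s+1}\le2$ by (2.4). Take independent observations from $f_0$ and from $F_z$ respectively, with $z=cv^{s+1}$. By (3.5), $E_0[\Lambda^2]\le\exp(Cnc^2v^{2s+1})$, and (3.7) holds for small $c$.

Suppose $W>v$. Then $q\ge1$ and, by (2.4),

$$\tfrac12v^{2s+2}\le W/N\le2v^{2s+2}. \tag{3.8}$$

Take $M=q$ and

$$H=\max(v^{1+\eta},q/N),\qquad p^2=v^{1+\eta}/H,\qquad b_m=\min(H,a_m),\qquad \Sigma=\sum_{m\le q}b_m.$$

Clearly $p^2b_1\le v^{1+\eta}$. As $a_q\ge q/N$, we have $b_m\ge q/N$ for $m\le q$, and hence $N\Sigma\ge q^2$.

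If $H=v^{1+\eta}$, then $p=1$, $\Sigma=W$ and $pb_1\le v$. Otherwise $b_m=q/N$ for all $m\le q$ and $W=qv^{1+\eta}$, so that $pb_1=(W/N)^{1/2}\le2v$. In both cases Lemma 3.2 applies and $p^2\Sigma=W$.

Let $P_0$ correspond to $t_m=0$, and $P_1$ to $t_m=m(N\Sigma)^{-1/2}\le1$. Since $\sum m(b_m-b_{m+1})=\Sigma$, we get $z'=c(W/N)^{1/2}$ under $P_1$. With (3.8), this gives the first part of (3.7).

The densities $G_0,G_1$ are the same under both laws. Thus $\Lambda$ is a conditional expectation of the likelihood ratio of those $Y_R$ for which $R$ meets $\{1,\dots,n\}$. There are $n+m-1\le2n$ such runs of length $m$. The likelihood ratio of a Poisson law with mean $\lambda(1+t)$ to one with mean $\lambda$ has second moment $\exp(\lambda t^2)$. Therefore

$$\log E_0[\Lambda^2]\le2n\sum_m\frac{c(b_m-b_{m+1})}m\,\frac{m^2}{N\Sigma}=\frac{2cn}N,$$

and (3.7) is proved.

Let $\theta_0,\theta_1$ be the two values of $g(x)$, and let $T$ be any estimator. By (3.5), (3.7) and the Cauchy–Schwarz inequality,

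$$\tfrac16c\kappa r_N^{1/2}\le|\theta_1-\theta_0|\le E_1|T-\theta_1|+E_0[\Lambda|T-\theta_0|]\le e_1+\exp(cn/N)e_0.$$

This proves the lemma.

THEOREM 3.2. *For every $n$, $(a_k)$ and $\eta$, we have $\mathcal R_n\ge C^{-1}(r_n+a_{2n})$.*

PROOF. Lemma 3.3 with $N=n$ and $c=c_1$ gives $\mathcal R_n\ge r_n/C$.

For the other term take $h=1$, and use only runs of length $2n$, with $\pi_{2n}=\pi=a_{2n}/3$. Let $G_1=f_0$ and $G_0=F_{c_0}$. The marginal density is $F_z$ with $z=c_0e^{-\pi}$, so (A1) holds. Condition (A2) follows from (3.6), and (A3) from $G_0,G_1\le1$.

There are $n+1$ runs of length $2n$ containing $\{1,\dots,n\}$. Hence $S_1=\dots=S_n=1$ with probability at least $1-e^{-\pi/2}$. The law of the sample therefore dominates $1-e^{-\pi/2}$ times the law of an independent sample from $f_0$. The risks of any estimator under these two laws add up to at least

$$\tfrac12(1-e^{-\pi/2})(z\Gamma)^2\ge a_{2n}/C.$$

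This proves the theorem, and with it (1.2).

Call an estimator linear if it has the form $\sum_{i\le n}K_i(X_i)$, with nonrandom functions $K_i$ that may depend on $n$ and on the class $\mathcal P$. The estimator of Blum and Susarla is linear, as is any kernel estimator with a nonrandom bandwidth. Define $\bar V_n,\bar v_n,\bar r_n$ by (1.1) with $n$ in place of $q_n$. Then (2.4) also holds for $\bar V_n$ and $\bar v_n$.

THEOREM 3.3. *The minimax mean square error of linear estimators over $\mathcal P$ lies between $\bar r_n/C$ and $C\bar r_n$.*

PROOF. Let $v=h^d=\bar v_n$. By (3.1), (3.3) and (2.4), the estimator (2.1) computed from the whole sample has risk at most $C\bar r_n$.

Conversely, consider a linear estimator with finite maximal risk. Each $K_i$ is then square integrable with respect to $f_0$, and so with respect to $u_h$. Put $D_i=\int K_i(u_h-f_0)$ for $1\le i\le n$, $D_i=0$ otherwise, and $D=\sum D_i$.

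Suppose $|D|\le\Gamma/2$, and take $z=c_0v^{s+1}$. The biases under independent sampling from $f_0$ and from $F_z$ differ by $z|D-\Gamma|\ge h^\alpha/C$, which suffices.

Now suppose $|D|>\Gamma/2$. Under independent sampling from $f_0$, the Cauchy–Schwarz inequality and (3.5) show that the variance is at least

$$\frac vC\sum D_i^2\ge\frac{vD^2}{Cn}.$$

Next apply Lemma 3.2 with $M=n$, $p=1$, $t_m=0$, $b_m=\min(v^{1+\eta},a_m)$ and a fixed small $c$. The marginal density is $f_0$. Conditioning on the $Y_R$ shows that the variance of the estimator is at least $\operatorname{var}(\sum D_iS_i)$. The covariance of $S_i$ and $Y_R$ is $e^{-cb_1}E[Y_R]$ if $i\in R$, and zero otherwise. Bessel's inequality, followed by the Cauchy–Schwarz inequality, gives

$$\operatorname{var}\Big(\sum D_iS_i\Big)\ge e^{-2c}\sum_m\frac{\pi_m}m\sum_{|R|=m}\Big(\sum_{i\in R}D_i\Big)^2\ge e^{-2c}\sum_m\frac{\pi_m}m\frac{(mD)^2}{2n}=\frac{ce^{-2c}D^2}{2n}\sum_mb_m.$$

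One of the two variances is thus at least $\Gamma^2\bar V_n(v)/(Cn)$. By (2.4) and (3.5), this is at least $\bar r_n/C$.

## 3d. When the rate $n^{-\rho}$ persists

The three theorems give necessary and sufficient conditions.

COROLLARY 3.1. *Put $v=n^{-1/(2s+1)}$. Then $\mathcal R_n=O(n^{-\rho})$ if and only if $V_n(v)=O(v)$ and $a_n=O(n^{-\rho})$. If $a_k\asymp k^{-\gamma}$ with $\gamma>0$, this is equivalent to*

$$\gamma\eta\ge\min(1+\eta,\ 2s+1-\eta). \tag{3.9}$$

*For such $a_k$, the rate is attainable over $\mathcal P$ by linear estimators if and only if $\gamma\eta\ge1+\eta$.*

PROOF. By (2.4) and the monotonicity properties of $V_n$,

$$(v_n/v)^{2s}\le V_n(v)/v\le2(v_n/v)^{2s+2}.$$

Hence $r_n=O(n^{-\rho})$ exactly when $V_n(v)=O(v)$, and the same holds for $\bar r_n$ and $\bar V_n$. The first assertion now follows from (1.2).

If $a_k\asymp k^{-\gamma}$, then $q_n\asymp n^{1/(1+\gamma)}$. For $0<y\le1$ and $q\ge1$,

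$$\sum_{k\le q}\min(y,a_k)\asymp\begin{cases}\min(qy,\ y^{1-1/\gamma}),&\gamma>1,\\ \log(1+qy),&\gamma=1,\\ \min(qy,\ q^{1-\gamma}),&\gamma<1.\end{cases} \tag{3.10}$$

Take $y=v^{1+\eta}$. The sum is $O(v)$ if and only if $\gamma\eta\ge1+\eta$ or $qv^\eta=O(1)$. For $q=q_n$, the second alternative reads $\gamma\eta\ge2s+1-\eta$. For $q=n$, it never holds. Finally, (3.9) implies $\gamma\ge\min(2,2s)>\rho$, so the condition on $a_n$ is automatic.

REMARK 3.1. For $a_k\asymp k^{-\gamma}$ with $\gamma\ne1$, substituting (3.10) in (1.1) gives

$$\mathcal R_n\asymp n^{-\min(2\alpha\tau/d,\ \gamma)},\qquad \tau=\min\Big\{\frac1{2s+1},\ \max(\tau_1,\tau_2)\Big\}, \tag{3.11}$$

where

$$\frac1{\tau_1}=(1+1/\gamma)(2s+1-\eta),\qquad \frac1{\tau_2}=\begin{cases}2s+1-\eta+(1+\eta)/\gamma,&\gamma>1,\\(1+1/\gamma)(s+1),&\gamma<1.\end{cases}$$

The gain over linear estimators can be a power of $n$. For $d=\eta=1$, $\nu=0$, $\alpha=1/4$ and $\gamma=1/2$, the estimator (2.2) has maximal risk of order $n^{-1/3}$. That of the best linear estimator is of order $n^{-1/10}$.

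When $\eta=0$ we have $\tau=\tau_2$. In that case Corollary 3.1 shows that the rate $n^{-\rho}$ is lost as soon as every $a_k$ is positive, however fast the decay.

REMARK 3.2. For independent observations, or under (3.9), the constant $L$ need not be known. Take $h^d=n^{-1/(2s+1)}$ and truncate $T(h)$ to $[-\log n,\log n]$. Here $\sigma_n(h)=O(h^\alpha)$, and the argument of Theorem 3.1 gives

$$P(|T(h)-g_h|>y)\le O(h^{3\alpha}y^{-3})+20a_{\lceil n/9\rceil}.$$

The risk is therefore $O(h^{2\alpha}+a_{\lceil n/9\rceil}\log^2n)=O(n^{-\rho})$. This contains the rate in Theorem 3.2 of Blum and Susarla (1977), with $\delta=0$ and with no more prior information than they use.

## 3e. Unknown $\alpha$

Suppose now that $L$, $\eta$ and $(a_k)$ are given, but $\alpha$ is not. Let $K$ be the least odd integer not less than $64\log n$, and in this section let $N=\lfloor n/(2K)\rfloor$. Take $K$ blocks of length $N$ separated by gaps of length $N$, and let $T'(h)$ be the median of (2.1) over them. Put

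$$\lambda_j=8C_1\sigma_N(h_j),\qquad I_j'=[T'(h_j)-\lambda_j,\ T'(h_j)+\lambda_j],\qquad \tilde g(x)=\Pi_{[-L,L]}\Pi_{I'_J}\cdots\Pi_{I'_0}(0).$$

THEOREM 3.4. *For every $\alpha>0$ and all large $n$, the maximal risk of $\tilde g(x)$ over $\mathcal P$ is at most $C(r_N+a_N\log n)$.*

*Conversely, suppose that for some $\varepsilon>0$ an estimator has risk $O(n^{-\varepsilon}r_N)$, uniformly over the members of $\mathcal P$ whose density is constant on $Q_1$. Then its maximal risk over $\mathcal P$ is at least a positive multiple of $r_N$ for all large $n$.*

PROOF. Fix $j$, and let $\xi_l$ be the indicator that $|\hat g_B(h_j)-g_{h_j}|>\lambda_j$ for the $l$th block. Lemma 3.1, with $N$ in place of $n$, gives $E[\xi_l]\le1/8$.

Let $\zeta_l$ be the conditional mean of $\xi_l$ given the earlier blocks. Ibragimov's inequality gives $E|\zeta_l-E[\xi_l]|\le4a_N$, so $P(\sum\zeta_l\ge K/4)\le32a_N$. The differences $\xi_l-\zeta_l$ are martingale differences bounded by $1$, and Azuma's inequality gives

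$$P\Big(\sum(\xi_l-\zeta_l)\ge K/4\Big)\le e^{-K/32}\le n^{-2}.$$

Thus, outside an event of probability at most $(J+1)(32a_N+n^{-2})$, every $I'_j$ contains $g_{h_j}$.

Let $j_*$ be the largest $j\le J$ with $h_j\ge v_N^{1/d}$. Outside the exceptional event, (2.3), (2.5) and (3.1) give

$$|\tilde g(x)-g(x)|\le2\lambda_{j_*}+Lh_{j_*}^\alpha\le Cr_N^{1/2}.$$

The error never exceeds $2L$, and $r_N\ge1/n$. The first assertion follows.

For the second, note that $n/N=O(\log n)$. Apply Lemma 3.3 with $c$ so small that $\exp(cn/N)\le n^{\varepsilon/4}$ for large $n$.

REMARK 3.3. If $a_k\asymp k^{-\gamma}$, then $\tilde g(x)$ has risk $O((\log n/n)^\rho)$ for every $\alpha$ satisfying (3.9). This is the adaptive rate for independent data; see Lepski (1990), Brown and Low (1996) and Butucea (2000). Bertin and Klutchnikoff (2017) obtained that rate for densities under weak dependence conditions with geometric decay. Bertin, Fermin and Padrino (2026) treat weakly dependent regression.

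## 4. Concluding remarks

The bound (3.6) was proved in total variation. All the results therefore remain true if strong mixing is replaced by absolute regularity. When $\eta=1$, the processes of Lemma 3.2 have bivariate densities at most $\frac12+4c\|u\|_\infty^2$. The lower bounds therefore also hold if (A3) is strengthened to a bound on these densities.

The estimator $\hat g$ uses the smoothness and $\tilde g$ uses the mixing rate. In general one cannot dispense with both, much as Liu and Gao (2017) found for contamination. Take $\eta=0$, $a_k=k^{-\gamma}$ with $\gamma<1$, and $\alpha<\alpha'\le d$. The exponent in (3.11) is then

$$e(\alpha)=\frac{2\gamma}{1+\gamma}\,\frac{\alpha}{\alpha+|\nu|+d}.$$

Apply Lemma 3.2 with $M=q_n$, $p=1$, $t_m=0$ and $b_m=v^{s+1}=q_n/n$. The marginal density is $f_0$, which satisfies (A1) with order $\alpha'$. With probability at least $e^{-2c}$, all of $S_1,\dots,S_n$ vanish. The sample is then independent with density $F_{-\mu}$, which satisfies (A1) with order $\alpha$. As in Theorem 3.2, the risks of any estimator under this process and under independent sampling from $F_{-\mu}$ add up to at least a multiple of $n^{-e(\alpha)}$. Since $e(\alpha)<\min(\rho,e(\alpha'))$, no estimator is rate optimal for both classes.

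We have not determined exact constants, nor studied the almost sure behaviour or limit law of $\hat g(x)$.
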